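\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\xs}{x_{sol}}
\newcommand{\xo}{x^{o}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse linear regression -- a short proof that CLuP reaches the ideal ML}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\centerline{\bf Abstract}\medskip

Stojnic found that, as the noise vanishes, the error of the controlled loosening-up (CLuP) estimator matches that of least squares on the true support, the ideal maximum-likelihood (ML) estimator. His derivation expands the stationarity equations of a scalar random dual. We replace the expansion by a change of variables and one completed square, which give both the limiting error and the optimal tuning. A second short argument proves the limit for the actual minimizers of the nonconvex CLuP program, so the random dual need not be assumed exact. The same argument shows that two CLuP iterations started from zero suffice.

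\medskip\noindent{\bf Index Terms: Sparse regression; CLuP; Ideal ML; Soft thresholding}.

\section{Introduction}

We consider the linear regression model
\begin{equation}
y=A\xs+\sigma v,
\end{equation}
where $A\in\mR^{m\times n}$ and $v\in\mR^m$ have independent standard normal entries and $\sigma>0$. As in \cite{S}, the unknown vector $\xs$ equals $1/\sqrt k$ on a set $S$ of $k$ coordinates and vanishes elsewhere. The dimensions satisfy $m/n\to\alpha$ and $k/n\to\beta\in(0,1)$. The \emph{ideal ML} estimator is told $S$ and solves least squares on it. For $\alpha>\beta$ its Euclidean error tends to $\sigma\delta_*$, where
\[
\delta_*=\sqrt{\frac{\beta}{\alpha-\beta}}.
\]

\subsection{Sparse ML regression}

When $S$ is unknown, the usual estimator is the LASSO. Two lines of work determined its exact error, one through message passing \cite{DMM,BM} and one through random duality \cite{S13}. Above the $\ell_1$ phase transition $\alpha_w$, its worst-case error is $\sigma\sqrt{\alpha_w/(\alpha-\alpha_w)}$, which exceeds $\sigma\delta_*$.

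The main result of \cite{S} is that CLuP closes this gap. CLuP has an $\ell_1$ weight $c$ and a radius $r$ (Section \ref{sec:basic}). According to \cite[Section 2.6.2]{S}, its optimally tuned error satisfies
\begin{equation}\label{main}
\lim_{\sigma\to0}\lim_{n\to\infty}\frac{\delta_{clup}}{\sigma}=\delta_*,
\end{equation}
and the optimal tuning satisfies
\begin{equation}\label{tuning}
c\to1/\sqrt\beta,\qquad r/\sigma\to\sqrt{\alpha-\beta}\qquad(\sigma\to0).
\end{equation}
The derivation first replaces the nonconvex CLuP program by a scalar random dual, referring to earlier papers for this passage. It then analyzes the stationary points of the dual through a small-noise expansion of 39 displays, presented as a sketch. We know of no other proof.

We prove \eqref{main} in both of its meanings. Theorem \ref{thm:dual} proves \eqref{main} and \eqref{tuning} for the error computed from the random dual. Theorem \ref{thm:primal} proves \eqref{main} for the estimator itself, under every tuning that satisfies \eqref{tuning}. The two proofs are independent. Both use the fact that the $\ell_1$ penalty shrinks $\xs$ only along $\xs$, a bias that the $\ell_2$ term of CLuP can cancel.

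Several ingredients come from earlier work. Inequality \eqref{re} below is the Gaussian width argument of \cite{RV,S09,CRPW}. Our form of the stationarity equations is modeled on state evolution \cite{DMM}, whose small-noise behavior for nonconvex $\ell_p$ penalties is studied in \cite{ZMWWL}. Rescaled soft thresholding appears as the proximal map of $\ell_1-\ell_2$ in \cite{LY}, and our completed square is a Cram\'er--Rao argument. A single CLuP step is the correlation-maximizing program of \cite{ZCL}. The principle that one linearized step from a good initial estimate can reach the oracle is known for folded concave penalties \cite{ZL,FXZ}.

Below we recall the Gaussian estimates we need, describe CLuP, its random dual and the ideal ML, and then prove the limits.

\section{CLuP -- sparse ML regression}

We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean norm and inner product of vectors, and for their $L^2$ counterparts on random variables. Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Let $\eta_\theta(s)=\operatorname{sign}(s)(|s|-\theta)_+$. With $t=\sqrt2\operatorname{erfinv}\frac{1-\alpha_w}{1-\beta}>0$, the definition \cite[(9)]{S} of $\alpha_w$ reads
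\begin{equation}\label{aw}
\alpha_w=\beta+(1-\beta)\mP(|Z|>t),\qquad t\alpha_w=2(1-\beta)\varphi(t).
\end{equation}
As in \cite{S}, we assume $\alpha>\alpha_w$, so in particular $\alpha>\beta$. The only results we quote are two classical bounds.

\begin{theorem}[Gaussian matrices; \cite{G}, {\cite[Proposition 3.3]{T}}, {\cite[Theorem II.13]{DS}}]\label{thm:gordon}
Let $T$ be a nonempty subset of the unit sphere of $\mR^n$, let $\zeta\in\mR^n$ be standard normal, and let $s>0$. Each of the following holds with probability at least $1-e^{-s^2/2}$:
\[
\inf_{h\in T}\|Ah\|\ge\sqrt{m-1}-\mE\sup_{h\in T}\ip\zeta h-s,\qquad \|A\|_{op}\le\sqrt m+\sqrt n+s.
\]
\end{theorem}

Put
\[
G=A/\sqrt n,\qquad \bar y=y/\sqrt n,\qquad N(x)=\|x\|_1/\sqrt k,\qquad \ell(h)=\ip\xs h+N(h_{S^c}).
\]
We claim that for some $\kappa=\kappa(\alpha,\beta)>0$, with probability tending to one, all $h\in\mR^n$ satisfy
\begin{equation}\label{re}
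\kappa\|h\|\le\max\{\|Gh\|,\ell(h)\},\qquad \kappa\|h\|\le\max\{\|Gh\|,N(h_{S^c})\}.
\end{equation}
To see this, let $\tilde\zeta_i=\zeta_i-t$ on $S$ and $\tilde\zeta_i=\eta_t(\zeta_i)$ off $S$. Then $\ip\zeta h\le\ip{\tilde\zeta}h+t\sqrt k\,\ell(h)$, and \eqref{aw} gives
\[
\mE\|\tilde\zeta\|^2/n\to\beta(1+t^2)+(1-\beta)\big[(1+t^2)\mP(|Z|>t)-2t\varphi(t)\big]=\alpha_w.
\]
Apply Theorem \ref{thm:gordon} with $T=\{h:\|h\|=1,\ \ell(h)\le\kappa\}$ and $s=n^{1/4}$. On $T$ it gives $\|Gh\|\ge\sqrt\alpha-\sqrt{\alpha_w}-t\sqrt\beta\,\kappa-o(1)$, which exceeds $\kappa$ if $\kappa$ is small. The first inequality in \eqref{re} follows by homogeneity. For the second, apply the first to whichever of $\pm h$ has nonpositive inner product with $\xs$.

\subsection{Basic CLuP}\label{sec:basic}

The CLuP iteration \cite[(12)]{S} is
\begin{equation}\label{iter}
x^{(i+1)}=\frac{x}{\|x\|},\qquad x\in\arg\min\Big\{\frac{c}{\sqrt n}\|x\|_1-\ip{x^{(i)}}x:\ \|\bar y-Gx\|\le r\Big\}.
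\end{equation}
The estimator analyzed in \cite{S} is a minimizer $\hat x$ of the associated program \cite[(22)]{S},
\begin{equation}\label{prog}
\min\Big\{\frac{c}{\sqrt n}\|x\|_1-\|x\|:\ \|\bar y-Gx\|\le r,\ \|x\|\le1\Big\}.
\end{equation}
In the notation of \cite{S}, $c$ is the scaled $c_{\ell_1}$ and $r=r_{sc}\sigma\sqrt{\alpha-\alpha_w}$. Thus the second limit in \eqref{tuning} says that $r_{sc}\to\sqrt{(\alpha-\beta)/(\alpha-\alpha_w)}$.

\subsection{CLuP's random dual}

Let $B$ be Bernoulli$(\beta)$ and independent of $Z$, and put $X=B/\sqrt\beta$. The random dual objective \cite[(40)]{S} is
\begin{equation}\label{xi}
\xi(c_2,c_1,\gamma_1,\nu)=-\sqrt{c_2}+\gamma_1\sqrt{\alpha(\delta^2+\sigma^2)}-\sqrt{c_2I}-\gamma_1r-\nu c_1\sqrt\beta,
\end{equation}
where $0<c_2\le1$, $0\le c_1\le\sqrt{c_2}$, $\gamma_1>0$, and
\[
\delta=\sqrt{1-2c_1+c_2},\qquad I=\|\eta_c(\gamma_1Z-\nu B)\|^2.
\]
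(The error-function expressions $I_{11},I_{12}$ that make up $I$ in \cite{S} are $\mE(\gamma_1Z\pm\nu-c)_+^2$.) The value of $\delta$ at a stationary point is the predicted large-$n$ error. The ``very ultimate'' error $\delta^{(vult)}(\sigma)$ of \cite[Section 2.6.1]{S} is its infimum over all $c,r>0$ and all stationary points.

Put $\mu=-\nu\sqrt\beta$ and $U=\eta_c(\mu X+\gamma_1Z)$, so that $\sqrt I=\|U\|$. Since $(\eta_c^2)'=2\eta_c$, the derivatives of $\xi$ in $c_1,c_2,\mu,\gamma_1$ all vanish exactly when
\begin{equation}\label{stat}
\begin{aligned}
\mu\sqrt{\delta^2+\sigma^2}&=\gamma_1\sqrt\alpha, &\qquad \mu\sqrt{c_2}&=1+\|U\|,\\
c_1&=\sqrt{c_2}\,\frac{\ip UX}{\|U\|}, & r&=\sqrt{\alpha(\delta^2+\sigma^2)}-\sqrt{c_2}\,\frac{\ip UZ}{\|U\|}.
\end{aligned}
\end{equation}
The first equation forces $\mu>0$, so we may rescale by $\mu$. This gives the following description.

\begin{theorem}[CLuP -- stationary points]\label{thm:stat}
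Let $\sigma,c,r>0$. A point in the domain of $\xi$ is stationary if and only if there are $\tau,\theta>0$ and $a>1$ such that, with $W=\eta_\theta(X+\tau Z)$,
\begin{gather}
c_1=\ip{aW}X,\qquad c_2=\|aW\|^2,\qquad \gamma_1=c\tau/\theta,\qquad \nu=-c/(\theta\sqrt\beta),\label{point}\\
\sigma^2=\alpha\tau^2-\delta^2,\qquad \frac1c=\frac{(a-1)\|W\|}{\theta},\qquad r=\alpha\tau-\ip{aW}Z.\label{param}
\end{gather}
At such a point $\delta=\|aW-X\|$.
\end{theorem}

\begin{proof}
The substitution $\tau=\gamma_1/\mu$, $\theta=c/\mu$, $W=U/\mu$, $a=\sqrt{c_2}/\|W\|$ turns \eqref{stat} into \eqref{point}--\eqref{param} and is reversible. The equation for $1/c$ forces $a>1$. The formula for $\delta$ follows from $\|X\|=1$.
\end{proof}

\noindent\textbf{Remark.} System \eqref{stat} is that of \cite[Theorem 2]{S} with the integrals left unevaluated. To recover the printed form, note that $\mE(\gamma_1Z+s)_+^2$ has derivative $2\gamma_1\Phi(s/\gamma_1)$ in $\gamma_1$ and $2\gamma_1\varphi(s/\gamma_1)+2s\Phi(s/\gamma_1)$ in $s$. We will not need these formulas.

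\subsection{Ideal ML}

Let $\xo$ minimize $\|\bar y-Gx\|$ over vectors supported on $S$, and put
\[
e=\xo-\xs,\qquad w=\bar y-G\xo,\qquad g=G^Tw.
\]
Given $A_S$, the vector $e_S$ is centered normal with covariance $\sigma^2(A_S^TA_S)^{-1}$. By rotational invariance of $A_S$, the direction of $e_S$ is uniform and $\|e\|^2$ has the law of $\sigma^2\chi_k^2\,[(A_S^TA_S)^{-1}]_{11}$. The reciprocal of the last factor is the squared distance from one column of $A_S$ to the span of the others, which is $\chi^2_{m-k+1}$.

Next, $\sqrt n\,w/\sigma$ is the projection of $v$ onto the orthogonal complement of the columns of $A_S$. Hence $g_S=0$ and $w$ is independent of $A_{S^c}$, so $\sqrt n\,g_{S^c}/\|w\|$ is standard normal. For fixed $\sigma$, the law of large numbers now gives, in probability,
\begin{equation}\label{iml}
\|e\|\to\sigma\delta_*,\quad \ip\xs e\to0,\quad \|w\|\to\sigma\sqrt{\alpha-\beta},\quad \frac{\|g\|^2}{\|w\|^2}\to1-\beta,\quad \frac{n\|g\|_4^4}{\|w\|^4}\to3(1-\beta).
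\end{equation}

\subsection{Achieving the ideal ML}

\subsubsection{Theoretical predictions}

At a stationary point put
\[
Y=(aW-X)/\tau,\qquad q=\|Y\|^2=\delta^2/\tau^2,\qquad p=\mP(W\ne0\mid B=1).
\]
By \eqref{param} and $\ip XZ=0$,
\begin{equation}\label{ratios}
\frac{\delta^2}{\sigma^2}=\frac q{\alpha-q},\qquad \frac r\sigma=\frac{\alpha-\ip YZ}{\sqrt{\alpha-q}}.
\end{equation}
So we must show that the smallest possible limit of $q$ as $\sigma\to0$ is $\beta$.

\paragraph{Lower bound.} On $\{B=1,W=0\}$ we have $(aW-X)^2=1/\beta$, so $p\ge1-\delta^2$. Gaussian integration by parts gives $\ip Y{BZ}=a\beta p$. Completing the square and using $a>1$, we get
\begin{equation}\label{key}
q=\beta(2ap-1)+\|Y-BZ\|^2\ \ge\ \beta(1-2\delta^2)+\|Y-BZ\|^2.
\end{equation}
Thus $\liminf q\ge\beta$ whenever $\delta\to0$, and therefore $\liminf_{\sigma\to0}\delta^{(vult)}/\sigma\ge\delta_*$.

\paragraph{Attainment.} Let $\tau\to0$ and $\theta=\sqrt\tau$. Thresholding only rescales $X$: we have $\eta_\theta(X)=\lambda X$ with $\lambda=1-\theta\sqrt\beta$. Since $\eta_\theta$ is $1$-Lipschitz and $\theta/\tau\to\infty$,
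\[
\|W-\lambda X\|^2\le\beta\tau^2+(1-\beta)\tau^2\|\eta_{\theta/\tau}(Z)\|^2=(\beta+o(1))\tau^2.
\]
Choose $a=\ip WX/\|W\|^2$, so that $aW$ is the projection of $X$ onto the line through $W$. Then $a=1/\lambda+O(\tau)>1$ for small $\tau$. Also $\delta\le\|W/\lambda-X\|$, so $q\le\beta+o(1)$. The values $c_1=c_2=1-\delta^2$ given by \eqref{point} lie in the domain of $\xi$.

Define $\sigma,c,r$ by \eqref{param}. Inequality \eqref{key} used only $a>1$, so it gives $q\to\beta$ and $Y\to BZ$ in $L^2$. Hence $\sigma^2/\tau^2$ and $r/\tau$ both tend to $\alpha-\beta>0$, and Theorem \ref{thm:stat} provides a stationary point. The noise level $\sigma$ is positive and continuous in $\tau$ and tends to zero, so it takes every small positive value. Therefore $\limsup_{\sigma\to0}\delta^{(vult)}/\sigma\le\delta_*$.

\paragraph{Optimal tuning.} Take any stationary points with $\sigma\to0$ and $\delta/\sigma\to\delta_*$. Then $q\to\beta$ and $p\to1$, and \eqref{key} gives $Y\to BZ$ in $L^2$. By \eqref{ratios}, $r/\sigma\to\sqrt{\alpha-\beta}$. On $\{B=0\}$ we have $Y=a\eta_{\theta/\tau}(Z)$ with $a>1$, which forces $\tau/\theta\to0$. Finally,
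\[
\frac{(a-1)W}\theta=\frac{X+\tau Z-W}{\theta}+\frac\tau\theta(Y-Z).
\]
The last term tends to zero in $L^2$. The first term on the right has modulus $\min\{1,|X+\tau Z|/\theta\}$. This equals $1$ when $W\neq0$ and is at most $\tau|Z|/\theta$ when $B=0$, so it tends to $B$ in $L^2$. Taking norms gives $1/c\to\sqrt\beta$. We have proved the following.

\begin{theorem}[CLuP -- very ultimate error]\label{thm:dual}
As $\sigma\to0$, $\delta^{(vult)}(\sigma)/\sigma\to\delta_*$. Every family of stationary points that attains this limit has a tuning that satisfies \eqref{tuning}. Both statements need only $\alpha>\beta$.
\end{theorem}

\subsubsection{The actual minimizers}\label{sec:primal}

We now treat the random program \eqref{prog} directly. Fix $\sigma,c,r$ for which
\[
\varepsilon=\sigma+|c\sqrt\beta-1|+|r/\sigma-\sqrt{\alpha-\beta}|
\]
is small in terms of $\alpha,\beta$. Constants in $O(\cdot)$ depend only on $\alpha,\beta$. For large $n$ the objective is $bN(x)-\|x\|$ with $b=c\sqrt{k/n}=1+O(\varepsilon)$. We work on the event where \eqref{re} holds, $\|G\|_{op}=O(1)$, and
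\begin{gather*}
\|e\|\le(\delta_*+1)\sigma,\qquad |\ip\xs e|\le\sigma^2,\qquad \big|\|w\|-r\big|\le2\varepsilon\sigma,\\
\|g\|^2\ge\tfrac12(1-\beta)\|w\|^2,\qquad \|g\|_4=O(\sigma n^{-1/4}).
\end{gather*}
Its probability tends to one by Theorem \ref{thm:gordon} and \eqref{iml}, and the rest of the argument is deterministic. Every $x=\xs+h$ with $\|\bar y-Gx\|\le r$ satisfies
\begin{equation}\label{basic}
\|Gh\|\le r+\|w\|+\|Ge\|=O(\sigma),\qquad N(x)\ge1+\ell(h).
\end{equation}

\paragraph{Step 1: a feasible competitor.} The point $\xo$ may narrowly violate the constraints, so we take a gradient step and normalize. Let $z=\xo+sg$ and $x'=z/\|z\|$, where $0<s\le\min\{1,\|G\|_{op}^{-2}\}$. Then
\begin{gather*}
\|\bar y-Gz\|^2=\|w\|^2-2s\|g\|^2+s^2\|Gg\|^2\le\big(1-\tfrac12(1-\beta)s\big)\|w\|^2,\\
\|z\|^2=1+2\ip\xs e+\|e\|^2+s^2\|g\|^2=1+O(\sigma^2).
\end{gather*}
Hence $\|\bar y-Gx'\|\le r+O(\varepsilon\sigma)-\frac14(1-\beta)s\|w\|$, uniformly in $s$. Since $\|w\|$ is of order $\sigma$, the choice $s=K\varepsilon$ with a large constant $K$ makes $x'$ feasible. Cauchy--Schwarz gives $N(x'_S)\le\|x'\|=1$ and $N(g)=O(\sigma)$, so
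\begin{equation}\label{comp}
N(x')\le1+O(\varepsilon\sigma),\qquad \|x'-\xs\|=O(\sigma).
\end{equation}

\paragraph{Step 2: little mass off the support.} Let $x=\xs+h$ minimize \eqref{prog}. Comparing it with $x'$ and using \eqref{basic} and \eqref{comp}, we get
\begin{equation}\label{opt}
b\,\ell(h)\le\|x\|-1+O(\varepsilon\sigma).
\end{equation}
We use this twice. First, $\|x\|\le1$ gives $\ell(h)\le O(\varepsilon\sigma)$, so $\|h\|=O(\sigma)$ by \eqref{re}. Second,
\[
\|x\|-1\le\tfrac12(\|x\|^2-1)=\ip\xs h+\tfrac12\|h\|^2.
\]
The terms $\ip\xs h$ on the two sides of \eqref{opt} now cancel, up to $(1-b)\ip\xs h=O(\varepsilon\sigma)$. Thus
\begin{equation}\label{small}
\|h\|=O(\sigma),\qquad N(h_{S^c})=O(\varepsilon\sigma).
\end{equation}

\paragraph{Step 3: closeness to the ideal ML.} Let $x=\xs+h$ be any point that satisfies $\|\bar y-Gx\|\le r$ and \eqref{small}. Put $d=x-\xo$, so that $d_{S^c}=h_{S^c}$. Since $g_S=0$, H\"older's inequality gives
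\[
\ip gd\le\|g\|_4\|h_{S^c}\|_{4/3}\le\|g\|_4\sqrt{\|h_{S^c}\|_1\|h\|}=O(\sqrt\varepsilon\,\sigma^2).
\]
Expanding the constraint $\|w-Gd\|^2\le r^2$ yields
\[
\|Gd\|^2\le r^2-\|w\|^2+2\ip gd=O(\sqrt\varepsilon\,\sigma^2).
\]
The second inequality in \eqref{re} now gives $\|d\|=O(\varepsilon^{1/4}\sigma)$. The three steps give the next theorem.

\begin{theorem}[CLuP -- ideal ML]\label{thm:primal}
Let $\alpha>\alpha_w$. There are $C,\varepsilon_0>0$, depending only on $\alpha,\beta$, such that the following holds whenever $\varepsilon\le\varepsilon_0$. With probability tending to one as $n\to\infty$, program \eqref{prog} is feasible and every minimizer $\hat x$ satisfies
\begin{equation}\label{final}
\|\hat x-\xo\|\le C\varepsilon^{1/4}\sigma,\qquad \Big|\frac{\|\hat x-\xs\|}\sigma-\delta_*\Big|\le C\varepsilon^{1/4}.
\end{equation}
Hence \eqref{main} holds for $\delta_{clup}=\mE\|\hat x-\xs\|$ under every tuning that satisfies \eqref{tuning}, whether the inner limit is taken as an upper or a lower limit. (We set $\hat x=0$ if \eqref{prog} is infeasible.)
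\end{theorem}

\begin{proof}
Steps 1--3 give feasibility and the first bound. The second follows from \eqref{iml} after enlarging $C$. We may pass to expectations because $\|\hat x-\xs\|\le2$. Finally, \eqref{tuning} says that $\varepsilon\to0$.
\end{proof}

In particular, the theorem covers the optimal tunings of Theorem \ref{thm:dual} and the explicit choice $c=1/\sqrt\beta$, $r=\sigma\sqrt{\alpha-\beta}$. This completes the proof of the main result.

\subsubsection{Practical CLuP}

In \cite{S}, reaching the very ultimate error with an algorithm is left for later work. In the small-noise limit the above estimates also apply to the iteration \eqref{iter}. Put $u=x^{(i)}$, and let $x=\xs+h$ be any feasible point of \eqref{iter} whose objective is at most that of $x'$. In place of \eqref{opt} we have
\begin{equation}\label{opt2}
b\,\ell(h)\le\ip u{x-x'}+O(\varepsilon\sigma).
\end{equation}
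If $u=0$, then \eqref{re} gives $\|h\|=O(\sigma)$. So a minimizer exists, and the next iterate lies within $M\sigma$ of $\xs$ for some constant $M\ge\delta_*+2$.

Now suppose that $\|u-\xs\|\le M\sigma$. Since $\ip\xs{\xs-x'}=\frac12\|x'-\xs\|^2=O(\sigma^2)$,
\[
\ip u{x-x'}\le\ip\xs h+O(\sigma)(\|h\|+\sigma).
\]
Then \eqref{opt2} gives $N(h_{S^c})=O(\varepsilon)(\|h\|+\sigma)$. For small $\varepsilon$, the second inequality in \eqref{re} turns this into \eqref{small}. Again a minimizer exists, and Step 3 places it within $O(\varepsilon^{1/4}\sigma)$ of $\xo$. Because $\|\xo\|=1+O(\sigma^2)$, the same holds after normalization. In particular, for small $\varepsilon$ the next iterate is again within $M\sigma$ of $\xs$. Induction gives the following.

\begin{theorem}[CLuP -- two iterations]
Start \eqref{iter} from $x^{(0)}=0$. For suitable $C,\varepsilon_0$ as in Theorem \ref{thm:primal}, with probability tending to one all iterates are well defined, and \eqref{final} holds with $x^{(i)}$ in place of $\hat x$ for every $i\ge2$.
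\end{theorem}

\section{Conclusion}

CLuP reaches the ideal ML because its $\ell_2$ term cancels the $\ell_1$ bias. In the random dual the cancellation is performed by the factor $a$, and \eqref{key} then determines the optimal error and tuning. In the program itself it occurs in \eqref{opt}, after which the residual constraint keeps every minimizer close to the ideal ML estimator.

Like the calculation in \cite{S}, both arguments use the equal magnitudes of the nonzero entries of $\xs$, and the optimization over tunings is carried out in the random dual. We do not address whether the random dual is exact at a fixed positive noise level. The limit \eqref{main} does not require it.

\begin{thebibliography}{99}
\bibitem{BM} M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inform. Theory}, 58, 2012.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12, 2012.
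\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 2001.
\bibitem{DMM} D. L. Donoho, A. Maleki, and A. Montanari. The noise-sensitivity phase transition in compressed sensing. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
\bibitem{FXZ} J. Fan, L. Xue, and H. Zou. Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.}, 42, 2014.
\bibitem{G} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mR^n$. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math. 1317, 1988.
\bibitem{LY} Y. Lou and M. Yan. Fast L1-L2 minimization via a proximal operator. arXiv:1609.09530.
\bibitem{RV} M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. \emph{Comm. Pure Appl. Math.}, 61, 2008.
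\bibitem{S09} M. Stojnic. Various thresholds for $\ell_1$-optimization in compressed sensing. arXiv:0907.3666.
\bibitem{S13} M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.
\bibitem{S} M. Stojnic. Sparse linear regression -- CLuP achieves the ideal \emph{exact} ML. arXiv:2011.11550.
\bibitem{T} J. A. Tropp. Convex recovery of a structured signal from independent random linear measurements. In \emph{Sampling Theory, a Renaissance}, 2015. arXiv:1405.1102.
\bibitem{ZCL} X. Zhang, W. Cui, and Y. Liu. Recovery of structured signals with prior information via maximizing correlation. arXiv:1710.10062.
\bibitem{ZMWWL} L. Zheng, A. Maleki, H. Weng, X. Wang, and T. Long. Does $\ell_p$-minimization outperform $\ell_1$-minimization? arXiv:1501.03704.
\bibitem{ZL} H. Zou and R. Li. One-step sparse estimates in nonconcave penalized likelihood models. \emph{Ann. Statist.}, 36, 2008.
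\end{thebibliography}

\end{document}
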